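\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,float}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\Y}{\mathcal Y}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\1}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\argmax}{\operatorname*{argmax}}

\title{Sharp Competitive Ratios for Decisions Based on\\ Online Conformal Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
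\maketitle

\begin{abstract}
Online conformal methods bound how often their prediction sets miss, but not on which rounds. We ask how a decision maker should act on such a guarantee. We model it as a budget on the misses in each time window. The benchmark is the smallest worst-case loss that can be secured by fixing all actions after seeing the whole sequence of sets and losses, but no labels.
For arbitrary nonnegative losses and randomized actions, we construct an online rule that uses no labels and stays within a factor $e/(e-1)$ of this benchmark at all times. This holds for monotone submodular budgets, which include those of adaptive conformal inference. If each round enters up to $d$ such guarantees, for different groups, levels or labels, the factor is $(1+o(1))\ln d$.
If labels arrive with delay $D$ and all budgets are at least $B\ge D$, a second rule, which needs no other knowledge of the budgets, attains the factor $1+O(\sqrt\sigma+\sigma)$, where $\sigma=(D/B)\ln(ed)$.
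Lower bounds, for integer $B/D$ and miscoverage levels tending to zero, match all three results. As $d\to\infty$, they identify the last factor asymptotically as the root $c>1$ of $c-1-\ln c=(D/B)\ln d$.
\end{abstract}

\tableofcontents

\section{Introduction}

Prediction sets are often produced so that someone can act on them. A plant operator, for example, may receive a set of plausible price regimes every half hour and decide whether to curtail consumption. If the sets come from an online conformal method, the operator knows that they miss on about a fraction $\alpha$ of the rounds, whatever the data do \citep{gibbs2021adaptive}. What should the operator do with this knowledge?

For a single decision, the answer is known. If a set covers with probability at least $1-\alpha$, the robust rule of \citet{wang2026optimal} minimizes the worst-case expected loss. An online guarantee gives no such probability for any one round, and all the misses may fall on the rounds with the highest stakes. Applying the one-round rule at every step can then cost almost $1/\alpha$ times more than necessary (Section~\ref{sec:sets}).

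\citet{wang2026online} identify this gap. Their Decision-Aware Online Conformal Prediction (DCP) method uses label feedback to estimate the out-of-set mass of each label, and acts robustly against the estimates. Its regret bounds depend on the errors of these estimates, or of the predicted probabilities, on each round. Coverage does not control those errors. This leaves open what loss an online coverage guarantee can secure, which rule secures it, and whether label feedback is needed.

We answer these questions through competitive analysis. Our benchmark $V_T$ is the criterion of \citet{wang2026optimal} applied to the whole stream: the minimax loss of a planner who sees all sets and losses in advance, and knows about the labels only that they respect the guarantee. An online rule has \emph{ratio} $\rho$ if its cumulative loss never exceeds $\rho V_T$. Table~\ref{tab:results} gives the optimal ratios.

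\begin{table}[H]
\centering\small
\caption{\footnotesize Optimal ratios for nonnegative losses and randomized actions. Without labels, the budgets are monotone and submodular. With labels, they are arbitrary but at least $B$, and $B/D$ is an integer. The upper bounds hold for every $\alpha$. The lower bounds are approached as $\alpha\to0$.}
\label{tab:results}
\begin{tabular}{lcc}
\toprule
Guarantees per round & No labels & Labels with delay $D$\\
\midrule
One & $e/(e-1)$ & $1+\Theta(\sqrt{D/B})$\\[2pt]
$d\to\infty$ & $(1+o(1))\ln d$ & $1+(1+o(1))(c-1)$, \ $c-1-\ln c=\frac DB\ln d$\\
\bottomrule
\end{tabular}
\end{table}

Thus marginal coverage alone brings the decision maker within a factor $1.582$ of the planner, without probabilities or labels. In the worst case, labels improve this factor only if the delay is shorter than the burst of misses that the guarantee allows. The rule with labels needs no guarantee in advance: it competes with all budgets of size at least $B$ that the stream turns out to obey. Applied to labelwise counts, it gives a counterpart of the DCP mass controller whose loss bound has no estimation error terms.

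Both rules put a price on each kind of miss and take the minimax action for the loss net of these prices. Our main technical step builds the prices for a general loss from scalar betting strategies, one for each guarantee. The resulting ratios do not depend on the horizon, the range of the losses, or the number of actions.

\subsection{Related Work}

{\bf Conformal prediction for decisions.}
In the offline setting, \citet{kiyani2025decision} justify the max--min action for quantile objectives, and \citet{wang2026optimal} treat expected loss. Action-conditional and counterfactual versions are studied by \citet{zhu2026conformal} and \citet{zheng2026prediction}. Online, \citet{lekeufack2024conformal} calibrate decisions to a prescribed risk level, and \citet{noarov2025high} tailor forecasts to the downstream best responses. The closest work is \citet{wang2026online}, from which we take the question, the labelwise robust loss and the attention to delays. We are not aware of an earlier optimality result for acting on a given online coverage guarantee.

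{\bf Online conformal prediction.}
Long-run guarantees are available marginally \citep{gibbs2021adaptive,angelopoulos2024online}, within groups \citep{bastani2022practical,bharti2026parameter}, and at several levels \citep{liu2026black}. The cost of \emph{producing} them is studied by \citet{principato2025adaptive}, \citet{srinivas2026online} and \citet{gui2026cost}, among others. We take the sets as given, so our rules can be combined with these methods.

{\bf Competitive analysis and budgeted adversaries.}
Our constants are familiar from special cases. With one budget and a binary protection decision, the problem without labels is ski rental, whose ratio is $e/(e-1)$ \citep{karlin1994competitive}. \citet{wang2016matroid} obtain this constant for online vertex cover with submodular costs, and \citet{hathcock2024online} for fractional assignment under polymatroid constraints. Logarithmic ratios are standard in online covering \citep{buchbinder2009online}. We borrow from this literature the exponential weighting of budget levels and the decomposition by value \citep{devanur2013whole}.

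With labels, our model contains prediction with $d$ experts, one of whom has loss at most $B$. The lower bound in Theorem~\ref{thm:lower} adapts the random adversary of \citet{abernethy2008random} for that game. Our upper bound shows that general losses and window budgets are asymptotically no harder. Pricing an uncertainty budget goes back to \citet{bertsimas2004price}. Choosing a forecast by a fixed point against a betting strategy is the idea of defensive forecasting \citep{vovk2005defensive}.

\section{Problem setup}

\subsection{Actions from prediction sets}
\label{sec:sets}

The label space $\Y$ and action space $\A$ are finite. In round $t$, the decision maker sees a loss function $\ell_t:\A\times\Y\to[0,\infty)$ and one or more prediction sets, and chooses a distribution $q_t$ on $\A$. Write $\ell_t(q,y)=\sum_aq(a)\ell_t(a,y)$. For labels $y_1,\dots,y_T$, the cumulative loss, averaged over the action draws, is $\Loss_T=\sum_{t\le T}\ell_t(q_t,y_t)$.

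For a set $C$, let $\ell_{\rm in}$ and $\ell_{\rm out}$ be the largest losses of an action inside and outside $C$, with an empty maximum equal to zero. The robust rule of \citet{wang2026optimal} at level $\beta$ minimizes
\begin{equation}
\ell_{\rm in}+\beta[\ell_{\rm out}-\ell_{\rm in}]_+ .
\label{eq:robust}
\end{equation}

To see why long-run coverage does not justify $\beta=\alpha$, consider the binary \emph{cost--loss model}. Protection costs $f\in(0,1)$ for either label. No protection costs $1$ if $y=1$ and $0$ if $y=0$. Let $\alpha=1/n<f$ and $C_t=\{0\}$. Suppose every $n$th round has this loss and label $1$, while the other rounds have zero loss and label $0$. The number of misses is always within one of $\alpha t$. The rule \eqref{eq:robust} with $\beta=\alpha$ does not protect, and pays $1/f$ times the cost of protecting. This factor approaches $1/\alpha$ as $f\downarrow\alpha$, although the mass estimate $\alpha$ is right on average.

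\subsection{Coverage guarantees as budgets}
\label{sec:budgets}

We describe each guarantee by an \emph{account} that counts one kind of miss. Before acting in round $t$, the decision maker sees a set $g_t$ of at most $d$ accounts and an event $E_{tj}\subseteq\Y$ for each $j\in g_t$. Account $j$ is charged $Z_{tj}=\1\{y_t\in E_{tj}\}$. The main cases are the following.
\begin{itemize}[itemsep=0.1em]
\item \emph{Marginal coverage:} one account, with event $\Y\setminus C_t$.
\item \emph{Group-conditional coverage:} $g_t$ lists the groups containing the current covariate, each with event $\Y\setminus C_t$.
\item \emph{Several levels:} one account per level $\beta$, with event $\Y\setminus C_t(\beta)$.
\item \emph{Labelwise counts, as in DCP:} one account per label $y$, with event $\{y\}\setminus C_t$.
\end{itemize}
Let $\T_j=\{t\le T:j\in g_t\}$. A \emph{window} of account $j$ is a nonempty set of consecutive elements of $\T_j$. For a vector $x$, write $x(S)=\sum_{t\in S}x_t$. A stream \emph{obeys} positive budgets $b_j$ if
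\begin{equation}
Z_j(I)\le b_j(I)\qquad\text{for every account $j$ and each of its windows $I$.}
\label{eq:promise}
\end{equation}
We make no stochastic assumption on the stream.

We call the budgets \emph{regular} if they are finite, nondecreasing under inclusion, and submodular:
\begin{equation}
b_j(I\cup J)+b_j(I\cap J)\le b_j(I)+b_j(J)\qquad\text{whenever }I\cap J\neq\emptyset.
\label{eq:submodular}
\end{equation}
Regularity also requires that $b_j(I)$ be known before acting in the last round of $I$.

Adaptive conformal inference and DCP guarantee $|\sum_{s\le t}(Z_s-\alpha)|\le K$ for all $t$. This gives the regular budgets $\alpha|I|+2K$. For $K\ge1$, it also gives the regular integer budgets $b([s,t])=\lfloor\alpha t+K\rfloor-\lceil\alpha(s-1)-K\rceil$. A nondecreasing error bound $K_t>0$ gives the regular budgets $\alpha|I|+2K_{\max I}$. Other regular examples are $\alpha|I|+B\sqrt{|I|}$, and $\sum_{t\in I}\widehat m_t+B$ for announced masses $\widehat m_t\ge0$.

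\subsection{The benchmark}

Given masses $m\in[0,1]^{g_t}$, define the one-round robust value
\begin{equation}
v_t(m)=\max_Q\ \min_{a\in\A}\sum_yQ(y)\ell_t(a,y),
\label{eq:value}
\end{equation}
where $Q$ ranges over nonnegative measures with $Q(\Y)\le1$ and $Q(E_{tj})\le m_j$ for $j\in g_t$. As the value of a linear program with right-hand side $m$, this function is continuous, concave and nondecreasing. By the minimax theorem, for one account it is the minimum of \eqref{eq:robust} over randomized actions. For labelwise masses with sum at most one, it is the corresponding minimum of the DCP objective.

If some label lies in no event, as happens when $C_t\ne\emptyset$, then $Q$ can be taken to be a probability distribution. Otherwise, allowing $Q(\Y)<1$ is a relaxation, which agrees with the convention of \citet{wang2026online} for empty sets.

Our benchmark lets nature allocate the masses subject to the budgets:
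\begin{equation}
V_T=\max\Big\{\sum_{t\le T}v_t(m_t):\ m_j(I)\le b_j(I)\text{ for all $j$ and $I$}\Big\}.
\label{eq:benchmark}
\end{equation}
By the minimax theorem again, $V_T$ is the smallest worst-case expected loss of a plan $(q_1,\dots,q_T)$ chosen with knowledge of all losses and events. For marginal coverage with nonempty sets and regular integer budgets, the worst case can equally be taken over label sequences satisfying \eqref{eq:promise} (Appendix~\ref{app:rank}).

A rule has ratio $\rho$ if $\Loss_T\le\rho V_T$ for every $T$ and every stream that obeys the budgets. Let $V_T^0=\sum_{t\le T}v_t(0)$ be the value when no miss is allowed. Our upper bounds have the stronger form
\begin{equation}
\Loss_T-V^0_T\le\rho\,(V_T-V_T^0),
\label{eq:goal}
\end{equation}
in which only the part of the benchmark due to misses is multiplied by $\rho\ge1$.

\section{Priced robust actions}
\label{sec:method}

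\subsection{Prices and chosen action}

Given prices $\lambda_j\ge0$, we choose
\begin{equation}
q_t\in\argmin_q\ \max_{y\in\Y}\Big\{\ell_t(q,y)-\sum_{j\in g_t}\lambda_j\1\{y\in E_{tj}\}\Big\}.
\label{eq:action}
\end{equation}
A price measures what nature gives up by spending a miss now. Zero prices ignore the sets, while large prices trust them fully.

If $m_t$ maximizes $v_t(m)-\lambda\cdot m$, the loss of \eqref{eq:action} is at most $v_t(m_t)+\sum_j\lambda_j(Z_{tj}-m_{tj})$. The second term is the loss on a bet that the masses $m_t$ are too large. We design these bets to win when the masses overspend the budgets, and to lose little otherwise.

The building block is a \emph{stake} $s_{tj}(S,\mu)\ge0$. Its arguments are a set $S$ of earlier rounds of account $j$ and a candidate mass $\mu\in(0,1]$ for round $t$. To handle rounds of different importance, define their gains and densities by
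\[
u_t(m)=v_t(m)-v_t(0),\qquad w_{tj}=u_t(m_t)/m_{tj}.
\]
We place a separate bet at each threshold $\theta$, using the earlier rounds $S_{tj}(\theta)=\{\tau\in\T_j:\tau<t,\ w_{\tau j}>\theta\}$. For a parameter $\eps\in(0,1/d)$, the prices at a candidate $m\in(0,1]^{g_t}$ are
\begin{equation}
\Lambda_{tj}(m)=\frac1{1-d\eps}\int_0^{u_t(m)/m_j}s_{tj}\big(S_{tj}(\theta),m_j\big)\,\mathrm d\theta .
\label{eq:price}
\end{equation}

\subsection{Two choices of stake}

We fix an account and drop the index $j$.

{\bf Without labels.}
Let $r(A)$ be the smallest total budget of a family of windows covering the set of rounds $A$. Define the overspending of $S$, when the budgets are scaled by $x\ge0$, as
\[
O(S;x)=\max_{A\subseteq S}\{m(A)-x\,r(A)\}.
\]
For a parameter $c\ge1$, give round $t$ the mass $\mu$ and set
\begin{equation}
s_t(S,\mu)=\int_0^ce^{x-c}\,\frac{O(S\cup\{t\};x)-O(S;x)}{\mu}\,\mathrm dx,\qquad \eps=e^{-c}.
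\label{eq:stake-free}
\end{equation}
Regular budgets are monotone, so windows reaching past $t$ are not needed to cover a subset of $[1,t]$. The stake is therefore known in round $t$.

{\bf With delayed labels.}
Suppose $y_t$ is available before acting in round $t+D$, so that $D=1$ is immediate feedback. Let $\psi(c)=c-1-\ln c$. For $B\ge D$ and a parameter $c>1$, set
\begin{equation}
\gamma=1-\frac1c,\quad \nu=\frac{\ln c}{\gamma},\quad h=\frac{(c-\nu)B}{D},\quad
\kappa=\frac1{e^{(B/D)\psi(c)}-1},\quad \eps=\kappa\ln c.
\label{eq:parameters}
\end{equation}
Here $1<\nu<c$ and $\gamma h=(B/D)\psi(c)$. Start from $z=0$. Go in order through the rounds $\tau\in S$ with $\tau\equiv t\pmod D$, whose labels have all arrived, and update
\begin{equation}
z\leftarrow\clip_{[0,h]}(z+m_\tau-\nu Z_\tau).
\label{eq:queue}
\end{equation}
With $\Psi(z)=\int_0^z\clip_{[0,1]}\{\kappa(e^{\gamma x}-1)\}\,\mathrm dx$ for real $z$, the stake is
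\begin{equation}
s_t(S,\mu)=\Psi(z+\mu)-\Psi(z+\mu-\nu).
\label{eq:stake-labels}
\end{equation}
It rises when the masses have recently exceeded the observed misses.

\subsection{Algorithm}

Both stakes are bounded and continuous in $\mu$. At $S=\emptyset$, they are at most $\mu/r(\{t\})$ and $\mu$, respectively. The set $S_{tj}(\theta)$ changes at finitely many thresholds and is empty for large $\theta$. Hence $\Lambda_t$ is continuous and bounded on $(0,1]^{g_t}$. Since $v_t$ is continuous and concave, Kakutani's theorem provides the fixed point in Algorithm~\ref{alg:main}.

\begin{algorithm}[H]
\caption{\footnotesize Priced robust actions}
\label{alg:main}\footnotesize
\begin{algorithmic}[1]
\REQUIRE stakes \eqref{eq:stake-free} or \eqref{eq:stake-labels} with $d\eps<1$, and a tolerance $\zeta>0$.
\FOR{$t=1,2,\ldots$}
\STATE Observe $\ell_t$ and $(E_{tj})_{j\in g_t}$, and form $\Lambda_t$ by \eqref{eq:price}.
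\STATE Choose $\delta_t\in(0,1)$ with $\delta_t\sup_m\|\Lambda_t(m)\|_1\le2^{-t}\zeta$.
\STATE Find $m_t\in\argmax_{m\in[\delta_t,1]^{g_t}}\{v_t(m)-\Lambda_t(m_t)\cdot m\}$.
\STATE Play \eqref{eq:action} with prices $\lambda_t=\Lambda_t(m_t)$, and store $m_t$ and $w_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

{\bf Computation.}
The action solves a linear program. For $d=1$, the fixed point is a scalar and can be approximated by bisection. For $d>1$, we do not claim a polynomial-time method for finding it.

\section{Theoretical analysis}

All proofs are in Appendix~\ref{app:proofs}. Algorithm~\ref{alg:main} attains the bounds of Theorems~\ref{thm:free} and~\ref{thm:labels} up to the arbitrarily small additive term $\zeta$. A compactness argument then gives rules with no additive term.

\subsection{Acting without labels}

\begin{theorem}
\label{thm:free}
Suppose that the budgets are regular and that each round has at most $d$ accounts. For every $c\ge1$ with $de^{-c}<1$, there is a rule that uses no labels and satisfies \eqref{eq:goal} with
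\[
\rho=\frac{c}{1-de^{-c}},
\]
for every $T$ and every stream that obeys the budgets.
\end{theorem}

For $d=1$, the choice $c=1$ gives $\rho=e/(e-1)$. This applies to the sets of adaptive conformal inference and of DCP, for every target level, fixed step size and predictor. For large $d$, the choice $c=\ln d+\ln\ln d$ gives $\rho=\ln d+\ln\ln d+O(1)$. The total number of accounts plays no role, so any number of disjoint groups still has ratio $e/(e-1)$.

\subsection{Acting with delayed labels}

\begin{theorem}
\label{thm:labels}
Suppose that labels arrive with delay $D\le B$ and that each round has at most $d$ accounts. Let $c>1$ be such that $\eps$ in \eqref{eq:parameters} satisfies $d\eps<1$. There is a rule, depending only on $(d,B,D,c)$, that satisfies \eqref{eq:goal} with $\rho=c/(1-d\eps)$. This holds for every $T$, every stream, and all budgets $b_j(I)\ge B$ that the stream obeys. For a suitable $c$,
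\begin{equation}
\rho\le1+5(\sqrt\sigma+\sigma),\qquad\sigma=\frac DB\ln(ed).
\label{eq:tuned}
\end{equation}
\end{theorem}

These budgets need not be regular and may be chosen in hindsight. In particular, every stream obeys $b_j(I)=\max\{B,Z_j(I)\}$. With labelwise accounts, $V_T$ is then the sum of the labelwise robust values at the worst masses compatible with the realized out-of-set counts in every window, where counts below $B$ are rounded up to $B$. Theorem~\ref{thm:labels} attains this value up to the factor \eqref{eq:tuned} with $d=|\Y|$, for any sequence of sets.

\subsection{Optimality}

The lower bound uses labelwise accounts for $d$ labels. For $d=1$, its construction is marginal coverage in the cost--loss model.

\begin{theorem}
\label{thm:lower}
Let $d,k,D$ be positive integers and $B=kD$. Let $M$ be the maximum of $d$ independent Gamma variables with shape $k$ and scale $1$. If a rule that receives labels with delay $D$ has ratio $\rho$ for $d$ labelwise accounts with budgets $b_j\equiv B$, then
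\begin{equation}
\rho\ge\frac{\E M}{\E\min\{M,k\}}.
\label{eq:lower}
\end{equation}
Any smaller ratio is also impossible for the budgets $\alpha|I|+B$ with sufficiently small $\alpha>0$, even if an additive $o(T)$ term is allowed.
\end{theorem}

Let $\rho_\infty(d)$ and $\rho(d,B,D)$ be the infima of the attainable ratios in the settings of Theorems~\ref{thm:free} and~\ref{thm:labels}. Let $\chi(s)$ be the root $c\ge1$ of $c-1-\ln c=s$.

\begin{corollary}
\label{cor:sharp}
Without labels,
\[
\rho_\infty(1)=\frac e{e-1},\qquad \sum_{i=1}^d\frac1i\le\rho_\infty(d)\le\ln d+\ln\ln d+O(1)\quad(d\to\infty).
\]
If $B/D$ is a positive integer, then $\rho(d,B,D)-1$ lies between two positive universal multiples of $\sqrt\sigma+\sigma$. Moreover, uniformly over such $B$ and $D$,
\[
\frac{\rho(d,B,D)-1}{\chi\big((D/B)\ln d\big)-1}\longrightarrow1\qquad(d\to\infty).
\]
\end{corollary}

The growth in $d$ does not require many labels. Overlapping groups produce it in a binary problem.

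\begin{proposition}
\label{prop:groups}
Consider cost--loss problems with $C_t=\{0\}$, group budgets $b_j\equiv B=kD$ for an integer $k\ge1$, and at most $d$ groups per round. Every ratio attainable for all such problems with delay $D$ is at least $(1-o(1))\chi((\ln d)/k)$ as $d\to\infty$, uniformly in $k$ and $D$. In particular, without labels it is at least $(1-o(1))\ln d$.
\end{proposition}

\section{Discussion}

An online coverage guarantee supports near-minimax decisions once it is treated as a budget shared across rounds. Label feedback is unnecessary for a constant ratio under marginal coverage, and its worst-case benefit is governed by $(D/B)\ln(ed)$.

Our benchmark measures what the guarantee can secure. It is not the Bayes risk, and an accurate predictor can do much better on a given stream. It also uses only upper bounds on the misses, although many methods bound them from both sides. The exact ratio at a fixed $\alpha>0$, efficient computation for $d>1$, and the empirical behavior of the rules remain open.

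\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Rank functions}
\label{app:rank}

A \emph{rank function} on a finite set is a nondecreasing submodular set function that vanishes at $\emptyset$. We use the following facts from \citet{edmonds1970submodular}. If $R$ is a rank function and $m\ge0$ is a vector, then
\begin{equation}
F(S)=m(S)-\max_{A\subseteq S}\{m(A)-R(A)\}
\label{eq:truncation}
\end{equation}
is a rank function. For any ordering of the ground set, the \emph{greedy vector} $x$, defined by $x(S)=F(S)$ on all initial segments $S$, lies in the polytope
\[
\{x:\ 0\le x\le m,\ x(A)\le R(A)\text{ for all }A\}.
\]
If the ordering sorts nonnegative weights $w$ decreasingly, it maximizes $w\cdot x$ over this polytope.

\begin{lemma}
\label{lem:rank}
Let $b$ be finite nonnegative window budgets satisfying \eqref{eq:submodular}. The smallest total budget $r(A)$ of a cover of $A$ by windows is a rank function, and is attained by disjoint windows. Every $x\ge0$ with $x(I)\le b(I)$ on all windows satisfies $x(A)\le r(A)$ for all $A$.
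\end{lemma}

\begin{proof}
Monotonicity, $r(\emptyset)=0$ and the last claim follow from the definition. Merging two intersecting windows does not increase the total budget, which gives disjointness.

For submodularity, take the multiset union of optimal covers of $A$ and $A'$. While two windows intersect and neither contains the other, replace them by their union and intersection. This preserves the number of windows covering each point and does not increase the total budget. It strictly increases $\sum|I|^2$, so the process ends, with windows that are pairwise nested or disjoint. One copy of each maximal window covers $A\cup A'$. The remaining windows cover every point that was covered at least twice, and hence cover $A\cap A'$.
\end{proof}

This also proves the remark after \eqref{eq:benchmark}. For a fixed plan, the worst-case loss is a sum of terms \eqref{eq:robust}, which is affine in the masses with nonnegative coefficients. With integer budgets and $m\equiv1$ in \eqref{eq:truncation}, the greedy maximizer is binary. A worst label in $C_t$ where this vector is zero, and a worst label in $\Y$ where it is one, attain the maximum and obey the budgets.

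\subsection{From stakes to decisions}

\begin{proposition}
\label{prop:reduction}
Fix a run of Algorithm~\ref{alg:main}, a horizon $T$ and $c\ge1$. Suppose that each account $j$ has a rank function $R_j$ on $\T_j$ such that $R_j(I)\le c\,b_j(I)$ on all windows and, for every $S\subseteq\T_j$,
\begin{equation}
\sum_{t\in S}s_{tj}\big(S\cap[1,t),m_{tj}\big)(Z_{tj}-m_{tj})
\le\eps\,m_j(S)-\max_{A\subseteq S}\{m_j(A)-R_j(A)\}.
\label{eq:bet}
\end{equation}
Then $\Loss_T-V_T^0\le\dfrac c{1-d\eps}(V_T-V_T^0)+\zeta$.
\end{proposition}

\begin{proof}
We first bound the loss in one round. By the minimax theorem, the optimal value in \eqref{eq:action} equals
\[
\min_a\sum_yQ(y)\ell_t(a,y)-\sum_j\lambda_{tj}Q(E_{tj})
\]
for some distribution $Q$. With $m'_j=\max\{Q(E_{tj}),\delta_t\}$, this is at most $v_t(m')-\lambda_t\cdot m'+2^{-t}\zeta$. The fixed point property lets us replace $m'$ by $m_t$. Writing $u_t=u_t(m_t)\ge0$ and summing over rounds gives
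\begin{equation}
\Loss_T-V_T^0\le\zeta+\sum_tu_t+\sum_t\sum_{j\in g_t}\lambda_{tj}(Z_{tj}-m_{tj}).
\label{eq:one-round}
\end{equation}

Next fix $j$, and let $x_j$ be the greedy vector for $R_j$ and $m_j$, with rounds sorted by decreasing $w_{tj}$. Then $0\le x_{tj}\le m_{tj}$ and $x_j(I)\le c\,b_j(I)$. Each set $S(\theta)=\{t\in\T_j:w_{tj}>\theta\}$ is an initial segment. For this set, the maximum in \eqref{eq:bet} therefore equals $m_j(S(\theta))-x_j(S(\theta))$. Integrate \eqref{eq:bet} for $S=S(\theta)$ over $\theta>0$. By \eqref{eq:price} and $w_{tj}m_{tj}=u_t$, we obtain
\[
(1-d\eps)\sum_{t\in\T_j}\lambda_{tj}(Z_{tj}-m_{tj})
\le\sum_{t\in\T_j}u_t\Big\{\eps-\Big(1-\frac{x_{tj}}{m_{tj}}\Big)\Big\}.
\]
Let $\phi_t=\min_{j\in g_t}x_{tj}/m_{tj}$, with $\phi_t=1$ if $g_t$ is empty. Summed over $j$, the right side is at most $\sum_tu_t(d\eps-1+\phi_t)$. Substitution in \eqref{eq:one-round} gives
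\[
\Loss_T-V_T^0\le\zeta+\frac1{1-d\eps}\sum_t\phi_tu_t.
\]

Finally, the masses $\phi_tm_t/c$ are feasible in \eqref{eq:benchmark}, because $\phi_tm_{tj}\le x_{tj}$. Since $\phi_t/c\in[0,1]$, concavity gives $v_t(\phi_tm_t/c)\ge v_t(0)+\phi_tu_t/c$. Hence $\sum_t\phi_tu_t\le c\,(V_T-V_T^0)$.
\end{proof}

{\bf Removing the tolerance.}
A rule maps each possible information history to a distribution on $\A$. The set of rules is thus compact in the product topology. The rules that satisfy \eqref{eq:goal} with additive error $\zeta$ on all admissible streams form a closed subset, and these subsets are nested. If they are nonempty for all $\zeta>0$, their intersection contains a rule satisfying \eqref{eq:goal}. To prove Theorems~\ref{thm:free} and~\ref{thm:labels}, it therefore suffices to check the assumptions of Proposition~\ref{prop:reduction}. We do so for a fixed account.

\subsection{Proof of Theorem~\ref{thm:free}}

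Take $R=cr$. By Lemma~\ref{lem:rank}, this is a rank function, and $Z(A)\le r(A)$ for all $A$. Also $R(I)\le c\,b(I)$. Fix $S$, write $O(x)=O(S;x)$, and for $t\in S$ let
\[
\iota_t(x)=O(S\cap[1,t];x)-O(S\cap[1,t);x).
\]
Since $r$ is nondecreasing, $0\le\iota_t(x)\le m_t$. By telescoping, $\sum_{t\in S}\iota_t(x)=O(x)$.

The function $O$ is convex and piecewise linear. Fix $x>0$ at which it is differentiable. Let $A^*$ maximize the supermodular function $H(A)=m(A)-x\,r(A)$ over subsets of $S$, so that $O'(x)=-r(A^*)$.

We claim that $\iota_t(x)=0$ for $t\in S\setminus A^*$. If $A$ maximizes $H$ over subsets of $S\cap[1,t]$, then
\[
H(A\cap A^*)\ge H(A)+H(A^*)-H(A\cup A^*)\ge H(A).
\]
As $A\cap A^*\subseteq S\cap[1,t)$, the claim follows. Consequently,
\[
\sum_{t\in S}\frac{\iota_t(x)}{m_t}(Z_t-m_t)\le Z(A^*)-O(x)\le-O'(x)-O(x).
\]
Multiply by $e^{x-c}$ and integrate over $[0,c]$. The left side becomes that of \eqref{eq:bet}. The right side becomes
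\[
e^{-c}O(0)-O(c)=\eps\,m(S)-\max_{A\subseteq S}\{m(A)-R(A)\}.
\]
This proves \eqref{eq:bet}. \qed

\subsection{Proof of Theorem~\ref{thm:labels}}

{\bf The potential.}
The function $\Psi$ is convex, continuously differentiable and nonnegative. It vanishes on $(-\infty,0]$ and has slope one on $[h,\infty)$. We claim that
\begin{equation}
\Psi'(x)-\{\Psi(x)-\Psi(x-\nu)\}\le\eps\qquad(x\ge0).
\label{eq:drift}
\end{equation}
For all $x\le h$ we have $\Psi'(x)\ge\kappa(e^{\gamma x}-1)$, with equality on $[0,h]$. Since $1-e^{-\gamma\nu}=\gamma$, integration gives $\Psi(x)-\Psi(x-\nu)\ge\kappa(e^{\gamma x}-\nu)$ for $x\le h$. On $[0,h]$, the left side of \eqref{eq:drift} is thus at most $\kappa(\nu-1)$. This is at most $\eps$, because $\nu=\ln c+(\ln c)/(c-1)\le\ln c+1$. Beyond $h$, the derivative is constant and the difference in braces is nondecreasing. This proves \eqref{eq:drift}.

Consider an update \eqref{eq:queue} from $z$ to $z'$, with mass $m$, charge $Z$ and stake $s=\Psi(z+m)-\Psi(z+m-\nu)$. Let $\omega=[z+m-\nu Z-h]_+$ be the amount removed by clipping at $h$. For both values of $Z$,
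\[
\Psi(z')+\omega=\Psi(z+m-\nu Z)=\Psi(z+m)-sZ.
\]
By convexity and \eqref{eq:drift}, $\Psi(z+m)-\Psi(z)\le m\Psi'(z+m)\le m(s+\eps)$. Therefore
\begin{equation}
s(Z-m)\le\eps m-\omega+\Psi(z)-\Psi(z').
\label{eq:step}
\end{equation}
Fix $S$, and sum \eqref{eq:step} along each of its residue classes modulo $D$. Each class starts at $\Psi(0)=0$, so the left side of \eqref{eq:bet} is at most $\eps\,m(S)-\omega(S)$.

{\bf The rank function.}
Split the rounds of the account into residue classes $\T^1,\dots,\T^D$. Give each window $J$ of the ordered set $\T^i$ the budget $\nu Z(J)+h$. These budgets satisfy \eqref{eq:submodular}, so Lemma~\ref{lem:rank} gives a rank function $r^i$. Let $R(A)=\sum_ir^i(A\cap\T^i)$. For every window $I$ of the account,
\[
R(I)\le\nu Z(I)+Dh\le\nu\,b(I)+(c-\nu)B\le c\,b(I).
\]

It remains to show that $m(A)-R(A)\le\omega(S)$ for $A\subseteq S$. Each update satisfies $m-\nu Z\le z'-z+\omega$. For a window $J$ of a class, summing over $J\cap S$ gives
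\[
m(J\cap S)\le\nu Z(J\cap S)+h+\omega(J\cap S)\le\nu Z(J)+h+\omega(J\cap S).
\]
Summing over optimal disjoint covers of the sets $A\cap\T^i$ yields $m(A)\le R(A)+\omega(S)$. This proves \eqref{eq:bet}, and hence the ratio $c/(1-d\eps)$.

{\bf Choice of $c$.}
We use the bounds
\begin{equation}
\max\{\sqrt{2s},s\}\le\chi(s)-1\le\sqrt{2s}+s,\qquad
\chi(ps)-1\le p\{\chi(s)-1\}\quad(p\ge1).
\label{eq:chi}
\end{equation}
The first follows from $\psi(c)\le\min\{(c-1)^2/2,\,c-1\}$ for $c\ge1$. The second follows from $1+\sqrt{2s}+s\le e^{\sqrt{2s}}$, and the third from concavity of $\chi$ and $\chi(0)=1$.

Let $L=\ln(ed)$, $s=(D/B)\ln(1+4Ld)$ and $c=\chi(s)$. Then $d\eps=(\ln c)/(4L)$. Since $\ln(1+4Ld)\le\ln5+2(L-1)\le2L$, we have $s\le2\sigma\le2L$ and $\ln c\le\sqrt{2s}\le2\sqrt L$. Using also $\ln c\le c-1$, we get
\begin{equation}
\rho-1=\frac{c-1+d\eps}{1-d\eps}\le\frac{1+1/(4L)}{1-1/(2\sqrt L)}\,\{\chi(s)-1\}.
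\label{eq:refined}
\end{equation}
The fraction on the right is at most $5/2$, and $\chi(s)-1\le2\sqrt\sigma+2\sigma$. This gives \eqref{eq:tuned}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\Y=\A=\{0,\dots,d\}$ and $0<f<1/d$. Action $0$ costs $f$ for every label, and action $j\ge1$ costs $\1\{y=j\}$. Divide time into batches of $D$ rounds that share a label. The batch labels are independent, and each $j\ge1$ has probability $f$.

The set $C_t$ contains $0$ and each label that has occurred in at least $k$ earlier batches. The accounts $j=1,\dots,d$ have events $\{j\}\setminus C_t$, so each is charged at most $B$ times. Let $N$ be the first batch by whose end all labels $j\ge1$ have occurred at least $k$ times, and let $T=DN$.

Throughout a batch, its label is independent of the decision maker's information. Every action thus has conditional expected loss $f$. The event $\{N\ge n\}$ depends only on the batches before $n$, so $\E\Loss_T=fD\,\E N$. The planner can always play action $0$. It can also always play the label that is last to occur $k$ times, which stays outside the set until time $T$. Hence $V_T\le D\min\{fN,k\}$, and
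\[
\rho\ge\frac{\E[fN]}{\E\min\{fN,k\}}.
\]

Now place the batches at the arrival times of an independent Poisson process of rate $1/f$. The labels $1,\dots,d$ then arrive as independent Poisson processes of rate one. The time of batch $N$ has the law of $M$, and we denote it by $M$. Given $N$, it has mean $fN$ and variance $f^2N$. Therefore $\E[fN]=\E M$ and $\E|M-fN|\le\sqrt{f\,\E M}$. Letting $f\to0$ proves \eqref{eq:lower}.

For the last claim, fix a smaller ratio $\rho\ge0$, and choose $f$ so that $\E[fN]>\rho\,\E\min\{fN,k\}$. The same stream obeys the budgets $\alpha|I|+B$, for which $V_T\le D\min\{fN,k\}+\alpha T$. For small $\alpha$, we still have $\E[\Loss_T-\rho V_T]>0$.

Concatenate $n$ independent copies of the stream. Separate them by $\lceil B/\alpha\rceil$ rounds with zero loss, all accounts present, and no charges. A window meeting $i\ge1$ copies has at most $iB$ charges and length at least $(i-1)B/\alpha$, so the budgets are obeyed. The benchmark is at most the sum of those of the copies. The expected excess $\Loss_T-\rho V_T$ is therefore at least a positive multiple of $n$, while the expected length is $O(n)$. This rules out an additive $o(T)$ term. \qed

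\subsection{Proof of Corollary~\ref{cor:sharp}}

A rule without labels is also a rule with delay $D=B$, and constant budgets are regular. Apply Theorem~\ref{thm:lower} with $k=1$. Then $\E M=\sum_{i\le d}1/i$ and $\E\min\{M,1\}\le1$. For $d=1$, the latter expectation is $1-1/e$. With Theorem~\ref{thm:free}, this proves the claims on $\rho_\infty$.

For general $k=B/D$, \eqref{eq:lower} gives
\begin{equation}
\rho(d,B,D)-1\ge\E[M/k-1]_+.
\label{eq:excess}
\end{equation}
Let $G$ be one Gamma variable of shape $k$, and recall that $k!\le e\,k^{k+1/2}e^{-k}$. For $d=1$, the right side of \eqref{eq:excess} is $k^ke^{-k}/k!\ge1/(e\sqrt k)$, which has the required order.

For $d\ge2$, let $c=\chi((\ln d)/k)$, $\eta\in(0,1/2)$ and $x_\eta=1+(1-2\eta)(c-1)$. The density of $G/k$ at $x$ is
\[
\frac{k^{k+1}e^{-k}}{k!}\,\frac{e^{-k\psi(x)}}x\ge\frac{\sqrt k}{e}\,\frac{e^{-k\psi(x)}}{x}.
\]
On $[x_\eta,x_\eta+\eta(c-1)]$ we have $x\le c$, and convexity of $\psi$ gives $k\psi(x)\le(1-\eta)\ln d$. Also $\sqrt k(c-1)/c\ge1/2$. This is immediate if $c\ge2$, and otherwise follows from $\sqrt k(c-1)\ge\sqrt{2\ln d}\ge1$. Hence
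\begin{equation}
d\,\Prb(G>kx_\eta)\ge\frac{\eta d^\eta}{2e}.
\label{eq:tail}
\end{equation}
By independence and \eqref{eq:excess},
\[
\rho(d,B,D)-1\ge(1-2\eta)\big\{1-e^{-\eta d^\eta/(2e)}\big\}(c-1).
\]
Taking $\eta=1/4$ and using \eqref{eq:chi} gives a universal multiple of $\sqrt\sigma+\sigma$, which matches \eqref{eq:tuned}. Letting $d\to\infty$ and then $\eta\to0$ gives the lower limit in the corollary, uniformly in $k$. The upper limit follows from \eqref{eq:refined} and the last bound in \eqref{eq:chi}, because $\ln(1+4Ld)/\ln d\to1$. \qed

\subsection{Proof of Proposition~\ref{prop:groups}}

Index batches of $D$ rounds by the points of the grid $\{1,\dots,n\}^d$, visited in a fixed order. Each batch independently has label $1$ with probability $f$, where $f$ is the cost of protection. As in Theorem~\ref{thm:lower}, every rule has $\E\Loss_T=fDn^d$.

There is one group for each of the $dn^{d-1}$ axis-parallel lines. A batch belongs to the groups of those lines through it that contain fewer than $k$ earlier batches with label $1$. Each group thus has at most $B$ misses. Call a line \emph{light} if it contains fewer than $k$ batches with label $1$ in total. This has probability $\pi=\Prb\{\mathrm{Bin}(n,f)<k\}$, and the group of a light line contains all $n$ of its batches.

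Let $\Theta_t$ be the number of light lines through the batch of round $t$, divided by $d\pi$. For any masses, $v_t(m_t)\le f$ and $v_t(m_t)\le m_{tj}$ for all $j\in g_t$. Therefore
\[
v_t(m_t)\le\frac1{d\pi}\sum_{j\in g_t\text{ light}}m_{tj}+f[1-\Theta_t]_+.
\]
For feasible masses, the first term sums over $t$ to at most $B/(d\pi)$ times the number of light lines. This bound has expectation $Bn^{d-1}$.

Two lines through a point share no other point. Given that its label is $0$, the $d$ lines through it are thus light independently, each with probability at least $\pi$. Comparison with a $\mathrm{Bin}(d,\pi)$ variable and the Cauchy--Schwarz inequality give $\E[1-\Theta_t]_+\le f+(d\pi)^{-1/2}$. Any attainable ratio consequently satisfies
\[
\frac1\rho\le\frac{\E V_T}{\E\Loss_T}\le\frac k{fn}+f+\frac1{\sqrt{d\pi}}.
\]
Take $f=kx_\eta/n$, with $x_\eta$ as in \eqref{eq:tail}, and let $n\to\infty$. Then $\pi\to\Prb\{\mathrm{Poisson}(kx_\eta)<k\}=\Prb(G>kx_\eta)$, so
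\[
\frac1\rho\le\frac1{x_\eta}+\Big(\frac{2e}{\eta d^\eta}\Big)^{1/2}.
\]
Since $x_\eta=O(\ln d)$ uniformly in $k$, this gives $\rho\ge(1-o(1))x_\eta$. Now $x_\eta\ge(1-2\eta)\chi((\ln d)/k)$, and $\eta$ is arbitrary. The claim without labels is the case $k=1$. \qed

\begin{thebibliography}{99}\small

\bibitem[Abernethy et~al.(2008)]{abernethy2008random}
J.~Abernethy, M.~K. Warmuth, and J.~Yellin. When random play is optimal against an adversary. In \emph{COLT}, 2008.

\bibitem[Angelopoulos et~al.(2024)]{angelopoulos2024online}
A.~N. Angelopoulos, R.~F. Barber, and S.~Bates. Online conformal prediction with decaying step sizes. In \emph{ICML}, 2024.

\bibitem[Bastani et~al.(2022)]{bastani2022practical}
O.~Bastani, V.~Gupta, C.~Jung, G.~Noarov, R.~Ramalingam, and A.~Roth. Practical adversarial multivalid conformal prediction. In \emph{NeurIPS}, 2022.

\bibitem[Bertsimas and Sim(2004)]{bertsimas2004price}
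D.~Bertsimas and M.~Sim. The price of robustness. \emph{Operations Research}, 52(1):35--53, 2004.

\bibitem[Bharti et~al.(2026)]{bharti2026parameter}
B.~Bharti, A.~Pal, J.~Teneggi, and J.~Sulam. Parameter-free and group conditional online conformal prediction. arXiv:2606.00419, 2026.

\bibitem[Buchbinder and Naor(2009)]{buchbinder2009online}
N.~Buchbinder and J.~Naor. Online primal-dual algorithms for covering and packing. \emph{Mathematics of Operations Research}, 34(2):270--286, 2009.

\bibitem[Devanur et~al.(2013)]{devanur2013whole}
N.~R. Devanur, Z.~Huang, N.~Korula, V.~Mirrokni, and Q.~Yan. Whole-page optimization and submodular welfare maximization with online bidders. In \emph{EC}, 2013.

\bibitem[Edmonds(1970)]{edmonds1970submodular}
J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, pages 69--87. Gordon and Breach, 1970.

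\bibitem[Gibbs and Cand\`es(2021)]{gibbs2021adaptive}
I.~Gibbs and E.~Cand\`es. Adaptive conformal inference under distribution shift. In \emph{NeurIPS}, 2021.

\bibitem[Gui et~al.(2026)]{gui2026cost}
Y.~Gui, R.~F. Barber, and C.~Ma. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.

\bibitem[Hathcock et~al.(2024)]{hathcock2024online}
D.~Hathcock, B.~Jin, K.~Patton, S.~Sarkar, and M.~Zlatin. The online submodular assignment problem. In \emph{FOCS}, 2024.

\bibitem[Karlin et~al.(1994)]{karlin1994competitive}
A.~R. Karlin, M.~S. Manasse, L.~A. McGeoch, and S.~Owicki. Competitive randomized algorithms for nonuniform problems. \emph{Algorithmica}, 11(6):542--571, 1994.

\bibitem[Kiyani et~al.(2025)]{kiyani2025decision}
S.~Kiyani, G.~Pappas, A.~Roth, and H.~Hassani. Decision theoretic foundations for conformal prediction: optimal uncertainty quantification for risk-averse agents. In \emph{ICML}, 2025.

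\bibitem[Lekeufack et~al.(2024)]{lekeufack2024conformal}
J.~Lekeufack, A.~N. Angelopoulos, A.~Bajcsy, M.~I. Jordan, and J.~Malik. Conformal decision theory: safe autonomous decisions from imperfect predictions. In \emph{ICRA}, 2024.

\bibitem[Liu et~al.(2026)]{liu2026black}
T.~Liu, E.~Dobriban, and F.~Orabona. A black-box reduction from regret to multi-level coverage. arXiv:2611.12059, 2026.

\bibitem[Noarov et~al.(2025)]{noarov2025high}
G.~Noarov, R.~Ramalingam, A.~Roth, and S.~Xie. High-dimensional prediction for sequential decision making. In \emph{ICML}, 2025.

\bibitem[Principato and Stoltz(2025)]{principato2025adaptive}
G.~Principato and G.~Stoltz. Adaptive conformal inference through the lens of Blackwell approachability. arXiv:2510.15824, 2025.

\bibitem[Srinivas(2026)]{srinivas2026online}
V.~Srinivas. Online conformal prediction with efficiency guarantees. In \emph{SODA}, 2026.

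\bibitem[Vovk et~al.(2005)]{vovk2005defensive}
V.~Vovk, A.~Takemura, and G.~Shafer. Defensive forecasting. In \emph{AISTATS}, 2005.

\bibitem[Wang and Dobriban(2026)]{wang2026optimal}
T.~Wang and E.~Dobriban. Optimal decision-making based on prediction sets. arXiv:2602.00989, 2026.

\bibitem[Wang et~al.(2026)]{wang2026online}
T.~Wang, T.~Zhou, and E.~Dobriban. Online conformal prediction methods for sequential loss minimization. arXiv:2611.38217, 2026.

\bibitem[Wang and Wong(2016)]{wang2016matroid}
Y.~Wang and S.~C.-W. Wong. Matroid online bipartite matching and vertex cover. In \emph{EC}, 2016.

\bibitem[Zheng and Jin(2026)]{zheng2026prediction}
Y.~Zheng and Y.~Jin. Prediction sets for counterfactual decisions: coverage, optimality, and conformal prediction. arXiv:2607.02206, 2026.

\bibitem[Zhu et~al.(2026)]{zhu2026conformal}
Z.~Zhu, S.~Kiyani, G.~Pappas, and H.~Hassani. Conformal risk-averse decision making with action conditional guarantee. arXiv:2606.05551, 2026.

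\end{thebibliography}

\end{document}
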